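\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\textnormal{IC-Regret}}
\newcommand{\Env}{\textnormal{IC-Envy}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SWL}{\mathrm{SWL}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Envy as a Certificate for Arbitrary Auctions:\\ A Square-Root Law under Bid Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colini-Baldeschi, Leonardi, Schrijvers and Sodomka proposed to measure the incentives and the efficiency of an ad auction by the bidders' envy, which needs no counterfactual runs. Their guarantees rely on particular payment rules. We determine what envy certifies when the allocation rule and the nonnegative payments are arbitrary.

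Suppose that bidders are independent, have values in $[0,1]$, and agree on the order of the slots. Suppose also that truthful bids and best responses are \emph{covered}: each makes up a constant fraction of every bidder's bid distribution. We prove that the expected total \Reg{} exceeds the expected total \Env{} by at most $O(\sqrt{\OPT})$, where $\OPT$ is the optimal welfare. The same bound holds for the social welfare loss if all slots are filled and bidders do at least as well as by bidding truthfully. The error does not depend on the number of bidders, slots or ad types. If the slots form $w$ ordered lists it is $O(\sqrt{w\cdot\OPT})$. Both bounds are tight up to constants, and both fail without coverage.

Finally, for every class of bounded unit-demand valuations, we determine the worst-case gap between regret and envy under coverage $1/2$, up to a polylogarithmic factor and an additive constant. The gap per bidder vanishes if and only if, for every positive margin, the outcomes that are envy-free by that margin have bounded size.
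\end{abstract}

\section{Introduction}

An ad auction in production combines ranking heuristics, reserve prices and pricing rules, and even its operator may not know how far it is from being incentive compatible (IC). Feng et al.~\cite{FSS} measure this distance by
\begin{equation}\label{eq:regret}
\Reg_i(v_i)=\sup_{b_i'}\ \E_{b_{-i}}\big[u_i(b_i',b_{-i})-u_i(v_i,b_{-i})\big],
\end{equation}
the most that bidder $i$ with valuation $v_i$ can gain by misreporting against the bids $b_{-i}$ of the others. A direct evaluation of \eqref{eq:regret} reruns the auction on many counterfactual bids.

Colini-Baldeschi, Leonardi, Schrijvers and Sodomka~\cite{CLSS} suggested a cheaper statistic. A bidder's \Env{} is the amount by which she prefers someone else's slot and price to her own when she bids truthfully. They showed that it bounds her regret in position auctions with certain linear payment rules, and they used it to bound the social welfare loss ($\SWL$). These arguments use the payment formula. An audit, however, is most useful when that formula is unknown or cannot be trusted. We therefore ask what envy says about an \emph{arbitrary} mechanism.

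Think of the slots and prices handed out in an auction as a menu. A lie can win a bidder a better offer from the same menu, and envy bounds this gain. A lie can also change the menu, and envy does not see that.

\begin{example}[A bid that nobody makes]\label{ex:one}
There are $n$ identical slots and $n$ bidders of value $1$. Everyone receives a slot at price $1/2$, unless somebody bids $3/4$, in which case all slots are free. If all bids are truthful, every bidder has envy $0$ and regret $1/2$.
\end{example}

No record of past auctions could reveal this flaw, because the profitable bid never appears in it. The situation changes once some bidders have found that bid.

\begin{example}[The same bid in use]\label{ex:two}
Let each bidder independently bid $1$ or $3/4$ with equal probability. Her regret in Example~\ref{ex:one} falls to $2^{-n}$. If the slots are instead free when a majority bids $3/4$, she is pivotal with probability $\Theta(1/\sqrt n)$. Envy is still $0$, and the total regret is $\Theta(\sqrt n)$.
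\end{example}

We show that with ordered slots no mechanism is worse than Example~\ref{ex:two} by more than a constant factor. Let bidders be independent, with values at most $1$, and let each of them bid truthfully with constant probability and best-respond with the remaining constant probability. Then, in expectation and summed over bidders,
\[
\Reg\le\Env+O(\sqrt{\OPT}),\qquad \SWL\le\Env+O(\sqrt{\OPT}),
\]
where the second inequality assumes that all slots are filled.

The difficulty is that a bidder need not have a small effect on prices. There may be as many distinct slots as bidders, and each bidder may fully control the price of one of them. If every bidder wants a different slot, this does produce linear regret with no envy. A common order on the slots rules this out, however much the bidders' discount curves differ.

\subsection{Related Work}

For the position auctions treated in \cite{CLSS}, envy bounds regret for each bidder and each bid profile, with no error. The welfare bound there is $\SWL\le4\cdot\Env$, and it applies when the realized welfare is at most one eighth of the optimum. Our bounds are for expected totals and need coverage. In exchange they hold for arbitrary allocation and payment rules, and the welfare bound can certify a welfare ratio close to $1$. Other tests of incentive compatibility perturb bids or evaluate the mechanism on alternative bids \cite{LMSV,FSS,BSV}. Hoy et al.~\cite{HNS} bound equilibrium welfare from bid data using counterfactual allocation and payment curves. Elzayn et al.~\cite{ECLS} bound the price of anarchy of specific mechanisms in the Ad Types environment of \cite{CMSW}.

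The link between envy-freeness and incentives in large economies goes back to Hammond~\cite{H}; see also \cite{JK}, and \cite{EEV} for recent work. The closest result is due to Azevedo and Budish~\cite{AB}. In an anonymous envy-free mechanism with finitely many types and i.i.d.\ reports of full support, a misreport gains $O(n^{-1/2+\epsilon})$, with a constant that depends on the type space and the distribution. Their bound holds for each type and does not need quasi-linear utilities. Ours allows any amount of envy, infinite type spaces, non-identical bidders and non-anonymous mechanisms, and its constant is absolute.

Al-Najjar and Smorodinsky~\cite{AS00} bound the average influence of independent players on a common outcome. Our lower bounds use the pivotal threshold rules from that work. In \cite{AS07} they prove that competitive mechanisms are asymptotically efficient when traders are truthful with positive probability, which is the model for our coverage assumption. Feldman et al.~\cite{FILRS} and Cole and Tao~\cite{CT} prove asymptotic efficiency of uniform-price and Walrasian auctions with many copies of each good. They assume uncertain demand or supply, and do not need coverage.

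On the technical side, Hsu et al.~\cite{HMRRV} apply uniform convergence over price vectors to markets, with bounds that grow with the number of goods. Chawla et al.~\cite{CRTT} study revenue maximization for ordered items. We take the width parameter from them, and like them we compare utilities at different scalings of a menu. Symmetrization and chaining are standard tools \cite{W}.

\subsection{Our Contributions}

All results concern independent bidders with values in $[0,1]$ and nonnegative payments.
\begin{enumerate}
\item In Section~\ref{s:menus} we prove a uniform convergence bound for the utility that bidders obtain from menus over $w$ ordered lists. It does not depend on the number of bidders or slots.
\item In Section~\ref{s:regret} we show that $\Reg\le\Env+O(\sqrt{w\cdot\OPT})$ for every mechanism, when truthful bids and best responses have constant coverage. For price-monotone mechanisms we also bound the ex post regret, when truthful bids and zero bids are covered.
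\item In Section~\ref{s:swl} we prove the same bound for $\SWL$, when truthful bids have constant coverage, all slots are filled, and bidders do no worse than by bidding truthfully. We also give versions of both bounds that use envy computed from bids in place of values.
\item In Section~\ref{s:lower} we give matching lower bounds and show that coverage cannot be dropped.
\item In Section~\ref{s:general} we characterize the unit-demand environments in which, under coverage $1/2$, envy bounds regret up to a vanishing error per bidder.
\end{enumerate}

\section{Preliminaries}\label{s:prelim}

There are $n$ bidders and a finite set $X$ of outcomes that a bidder can receive, including a null outcome $\emptyset$. A \emph{valuation} is a function $v:X\to[0,1]$ with $v(\emptyset)=0$. The feasible allocations form an arbitrary nonempty subset of $X^n$. In a \emph{slot market} the non-null outcomes are slots, and an allocation is feasible if and only if no slot is used twice.

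The market has \emph{width} $w\ge1$ if the non-null outcomes can be split into $w$ ordered lists, called chains, along which every possible valuation is nondecreasing. We put $\emptyset$ at the bottom of every chain. Position auctions have width $1$. So does the Ad Types environment, with any number of discount curves, and so does a multi-unit auction with arbitrary nondecreasing valuations for quantities. A slot market with $w$ separate feeds has width $w$.

Each bidder has a set of admissible bids that contains her possible valuations. A \emph{mechanism} maps a bid profile $b$ to a feasible allocation $x(b)$ and to bounded payments $p_i(b)\ge0$. It may use a random seed, which we suppress and include in all expectations. Utility is $u_i(b)=v_i(x_i(b))-p_i(b)$.

The valuation $v_i$ and the actual bid $b_i$ are random, and \emph{the pairs $(v_i,b_i)$ are independent across bidders}. They need not be identically distributed, and a fixed valuation profile is a special case.\footnote{All maps are assumed measurable. Suprema over menus can be restricted to rational prices.} We write
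\[
\OPT=\E\max_{x\text{ feasible}}\sum_iv_i(x_i),\qquad \SW=\E\sum_iv_i(x_i(b)),\qquad \SWL=\OPT-\SW .
\]
The letters $c,C,C_0,C_1$ denote positive absolute constants, and $t_+=\max\{t,0\}$.

\paragraph{IC-Regret.} A strategy $\sigma_i$ is a possibly randomized map from valuations to bids. The total gain from the unilateral deviations in a profile $\sigma$ is
\[
\Gain(\sigma)=\sum_i\E\big[u_i(\sigma_i(v_i),b_{-i})-u_i(v_i,b_{-i})\big].
\]
We set $\Reg=\sum_i\E\,\Reg_i(v_i)$. If $\sigma$ is a profile of best responses to the actual bids, then $\Gain(\sigma)=\Reg$.

\paragraph{IC-Envy.} An \emph{offer} is a pair $(x,t)$ of an outcome and a price $t\ge0$. A \emph{menu} is a finite set of offers that contains $(\emptyset,0)$. Let
\[
\phi(v,M)=\max_{(x,t)\in M}\big(v(x)-t\big)\in[0,1],
\]
and call a maximizer a \emph{favorite} of $v$. Note that $\phi(0,M)=0$ and that $\phi(\theta v,M)$ is nondecreasing in $\theta$. The menu $M(b)$ consists of $(\emptyset,0)$ and the offers $(x_j(b),p_j(b))$ handed out at $b$.

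\begin{definition}[\Env]
$\displaystyle \Env=\sum_i\E\big[\phi(v_i,M(v_i,b_{-i}))-u_i(v_i,b_{-i})\big].$
\end{definition}

For individually rational mechanisms this is the expected total of the quantity defined in \cite{CLSS}. For other mechanisms it also counts the wish to opt out.

\paragraph{Coverage.} The next condition excludes Example~\ref{ex:one}.

\begin{definition}[Coverage]
Let $0<\rho\le1$. A profile $\sigma$ is \emph{$\rho$-covered} if $\Pr[b_i\in B]\ge\rho\Pr[\sigma_i(v_i)\in B]$ for every bidder $i$ and every set $B$ of bids.
\end{definition}

We use $s$ for the coverage of truthful bidding and $\delta$ for that of a deviation. Here are three cases.
\begin{itemize}
\item Independently of her valuation, each bidder is truthful with probability $s$, best-responds with probability $\delta$, and otherwise bids arbitrarily.
\item The bids form a Bayes--Nash equilibrium, and each bid density is at least $s$ times the corresponding value density. Best responses are then $1$-covered, and nobody has to be truthful.
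\item Bid sets are finite, everyone is truthful, and every bid has probability at least $\delta$. Then $s=1$ and every profile is $\delta$-covered. This corresponds to the setting of \cite{AB}.
\end{itemize}

\section{Menus over Ordered Outcomes}\label{s:menus}

This section shows that no menu can favor one random group of bidders much over another, even if it is chosen after the groups are known. No mechanism is involved yet.

Fix valuations $z_1,\dots,z_N$ that are nondecreasing along the same $w$ chains, and fix $W>0$. Consider the menus $M$ in which one can select a favorite $(x_i,t_i)$ for each $z_i$ so that $\sum_iz_i(x_i)\le W$. Let $\mathcal F_W$ be the set of vectors $(\phi(z_i,M))_{i\le N}$ given by these menus. Every $f\in\mathcal F_W$ satisfies $\|f\|_2^2\le\|f\|_1\le W$.

\begin{claim}\label{cl:cover}
For every integer $K\ge1$, the set $\mathcal F_W$ is covered by at most $(e(K^2+1))^{wK}$ Euclidean balls of radius $3\sqrt W/K$.
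\end{claim}

\begin{proof}
Let $f\in\mathcal F_W$ come from the menu $M$ with favorites $(x_i,t_i)$. Maxima and inequalities between vectors are coordinatewise.

\emph{Rounding the prices.} Let $T_\ell=(\ell/K)^2$ for $0\le\ell\le K$. There are $D=wK$ pairs of a chain and a level $\ell<K$, which we number $r=1,\dots,D$. For such a pair and an outcome $x$ in its chain, put
\[
g^{r,x}=\big((z_i(x)-T_\ell)_+\big)_{i\le N}.
\]
This vector is nondecreasing as $x$ moves up the chain. Let $x_r^*$ be the highest outcome of the chain that $M$ offers at a price of at most $T_\ell$, and let $g=\max_rg^{r,x_r^*}$. Then $0\le g\le f$.

Write $q_i=z_i(x_i)$, so that $f_i=q_i-t_i$ and $t_i\le q_i\le1$. Let $t'$ be the least $T_\ell\ge t_i$. We have $g_i\ge(q_i-t')_+$. This follows from the definition of $g$ if $t'<1$, and it is trivial if $t'=1$. Since $\sqrt{t'}-\sqrt{t_i}\le1/K$, factoring a difference of squares gives
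\[
f_i-g_i\le\min\{q_i,t'\}-t_i\le2\sqrt{q_i}/K.
\]
Hence $\|f-g\|_2\le2\sqrt W/K$.

\emph{Encoding the outcomes.} Naming each $x_r^*$ would make the count depend on $|X|$. We record only how much utility it adds. Let $\eta=W/(DK^2)$ and $h^0=0$. For $r=1,\dots,D$ define
\[
m_r(x)=\|(g^{r,x}-h^{r-1})_+\|_1,\qquad k_r=\lfloor m_r(x_r^*)/\eta\rfloor.
\]
Let $\hat x_r$ be the lowest outcome of the chain with $m_r(\hat x_r)\ge k_r\eta$, and set $h^r=\max\{h^{r-1},g^{r,\hat x_r}\}$. By induction, $h^r$ depends on $M$ only through $k_1,\dots,k_r$.

The outcome $\hat x_r$ is not above $x_r^*$. Therefore $h^r\le g$ and
\[
\|(g^{r,x_r^*}-h^r)_+\|_1=m_r(x_r^*)-m_r(\hat x_r)<\eta.
\]
Summing over $r$ gives $\|g-h^D\|_1\le D\eta=W/K^2$. The entries of $g-h^D$ lie in $[0,1]$, so $\|g-h^D\|_2\le\sqrt W/K$. Thus $\|f-h^D\|_2\le3\sqrt W/K$.

Finally, $\|h^r\|_1-\|h^{r-1}\|_1=m_r(\hat x_r)\ge k_r\eta$ and $\|h^D\|_1\le W$, so $\sum_rk_r\le DK^2$. There are at most $\binom{DK^2+D}{D}\le(e(K^2+1))^D$ such sequences.
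\end{proof}

Chaining turns this cover into the following bound. The proof is in Appendix~\ref{a:menus}.

\begin{claim}\label{cl:chain}
Let $N=2n$ and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Then
\[
\Big\|\sup_{f\in\mathcal F_W}\Big|\sum_{i=1}^n\varepsilon_i(f_i-f_{n+i})\Big|\Big\|_{L^4}\le C_1\sqrt{wW}.
\]
\end{claim}

The total value $W$ of the favorites can be far larger than $\OPT$, because many bidders may have the same favorite. The next lemma removes $W$ by slightly shrinking the valuations on one side of the comparison.

\begin{lemma}\label{lem:key}
Let $y_1,\dots,y_n$ be independent random valuations that are nondecreasing along the same $w$ chains. For every $0<\lambda\le1$,
\begin{align}
\E\sup_M\sum_i\big[\phi((1-\lambda)y_i,M)-\E\phi(y_i,M)\big]&\le C_0w/\lambda,\label{eq:up}\\
\E\sup_M\sum_i\big[\E\phi((1-\lambda)y_i,M)-\phi(y_i,M)\big]&\le C_0w/\lambda.\label{eq:down}
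\end{align}
\end{lemma}

\begin{proof}
Let $y'$ be an independent copy of $y$. By Jensen's inequality, both left sides are at most
\[
\E\sup_M\sum_i\big[\phi((1-\lambda)y_i,M)-\phi(y_i',M)\big].
\]
This expectation is unchanged if we swap $y_i$ and $y_i'$ whenever an independent uniform sign $\varepsilon_i$ is negative. Condition on $(z_1,\dots,z_{2n})=(y,y')$. Let $P$ contain $i$ if $\varepsilon_i=1$ and $n+i$ otherwise, and let $Q$ be the complement of $P$. For a menu $M$ and $\theta\in[0,1]$, put
\[
G_P(\theta)=\sum_{j\in P}\phi(\theta z_j,M),\qquad G=G_P+G_Q,\qquad \Delta=G_P-G_Q,
\]
where $G_Q$ is defined like $G_P$. It suffices to show that $\E_\varepsilon\sup_M[G_P(1-\lambda)-G_Q(1)]=O(w/\lambda)$.

Select a favorite $(x_j,t_j)$ of each $\theta z_j$, and let $V(\theta)=\sum_jz_j(x_j)\le2n$. Neither $G$ nor $V$ depends on the signs. The same offers remain available at any other scale $\theta'$, so
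\begin{equation}\label{eq:subgrad}
G(\theta')\ge G(\theta)+(\theta'-\theta)V(\theta).
\end{equation}
Applying this in both directions shows that $V$ is nondecreasing.

For $k\ge0$ let $\theta_k=1-\lambda2^{-k}$ and $W_k=16^kw/\lambda^2$, and let $\theta_{-1}=\theta_0$. Let $Z_k$ be the supremum of $|\Delta(\theta)|$ over $\theta\in\{\theta_{k-1},\theta_k\}$ and over menus with $V(\theta)\le W_k$. Claim~\ref{cl:chain}, applied to the valuations $\theta z_j$ at each of these two scales, gives
\[
\|Z_k\|_{L^4}\le2C_14^kw/\lambda.
\]

Given $M$, let $k$ be the least index with $V(\theta_k)\le W_k$. If $k=0$, then $G_P(1-\lambda)-G_Q(1)\le\Delta(\theta_0)\le Z_0$. If $k\ge1$, then $W_{k-1}<V(\theta_{k-1})\le V(\theta_k)\le W_k$, and \eqref{eq:subgrad} gives
\begin{align*}
G_P(1-\lambda)-G_Q(1)&\le G_P(\theta_{k-1})-G_Q(\theta_k)\\
&=\tfrac12\big[\Delta(\theta_{k-1})+\Delta(\theta_k)\big]-\tfrac12\big[G(\theta_k)-G(\theta_{k-1})\big]\le Z_k-d_k,
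\end{align*}
where $d_k=\frac12\lambda2^{-k}W_{k-1}=8^kw/(32\lambda)$. Since $(Z-d)_+\le Z^4/d^3$ for $Z\ge0$ and $d>0$,
\[
\E_\varepsilon\sup_M\big[G_P(1-\lambda)-G_Q(1)\big]\le\E Z_0+\sum_{k\ge1}\frac{\E Z_k^4}{d_k^3}
=O\Big(\frac w\lambda\sum_{k\ge0}\frac{256^k}{512^k}\Big)=O(w/\lambda).\qedhere
\]
\end{proof}

\section{Bounding \Reg{} with \Env}\label{s:regret}

\subsection{Arbitrary Mechanisms}

Regret involves a different counterfactual auction for each bidder. Coverage lets us represent all of them inside one actual auction.

\begin{claim}\label{cl:couple}
Let $\sigma$ be $\rho$-covered. There are independent triples $(a_i,y_i,b_i)$, with $a_i\in\{0,1\}$ and $\Pr[a_i=1]=\rho$, such that $b$ has the actual bid distribution, $y_i=0$ if $a_i=0$, and $y_i$ is distributed as $v_i$ given $a_i=1$. Moreover, for every bounded function $H$,
\begin{equation}\label{eq:couple}
\E H(v_i,\sigma_i(v_i),b_{-i})=\frac1\rho\,\E\big[a_iH(y_i,b_i,b_{-i})\big].
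\end{equation}
\end{claim}

\begin{proof}
Let $\nu_i$ be the law of the actual bid and $\beta_i$ the law of $\sigma_i(v_i)$. Draw $a_i$ first. If $a_i=1$, draw $(y_i,b_i)$ from the law of $(v_i,\sigma_i(v_i))$. If $a_i=0$, set $y_i=0$ and draw $b_i$ from $(\nu_i-\rho\beta_i)/(1-\rho)$, which is a probability measure by coverage. Then $b_i$ has law $\nu_i$, and \eqref{eq:couple} follows by conditioning on $a_i=1$.
\end{proof}

We compare truthful bidders and deviating bidders with a common benchmark. For a fixed menu $M$ let
\[
\Phi_\lambda(M)=\sum_i\E\,\phi((1-\lambda)v_i,M),\qquad\text{and put}\qquad A_\lambda=\E\,\Phi_\lambda(M(b)).
\]
Thus $A_\lambda$ is what a fresh population, with slightly shrunk valuations, would obtain from the realized menu. It depends on the bids only through their distribution.

\begin{lemma}\label{lem:sides}
Consider a market of width $w$, and let $0<\lambda\le1$.
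\begin{itemize}
\item[(i)] If truthful bidding is $s$-covered, then
\[
\sum_i\E u_i(v_i,b_{-i})\ge A_\lambda-\Env-\frac{C_0w}{\lambda s}.
\]
\item[(ii)] If $\sigma$ is $\delta$-covered and $L=\min\{n,\OPT/\delta\}$, then
\[
\sum_i\E u_i(\sigma_i(v_i),b_{-i})\le\min\Big\{L,\ A_\lambda+2\lambda L+\frac{C_0w}{\lambda\delta}\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply Claim~\ref{cl:couple} to truthful bidding. For every fixed $M$ we have $\sum_i\E\phi((1-\lambda)y_i,M)=s\Phi_\lambda(M)$. Since \eqref{eq:down} is uniform over menus, it applies to the random menu $M(b)$. Hence
\[
\Env+\sum_i\E u_i(v_i,b_{-i})=\sum_i\E\phi(v_i,M(v_i,b_{-i}))=\frac1s\E\sum_i\phi(y_i,M(b))\ge A_\lambda-\frac{C_0w}{\lambda s}.
\]

For (ii), apply Claim~\ref{cl:couple} to $\sigma$. The left side of (ii) equals
\begin{equation}\label{eq:dev}
\frac1\delta\,\E\sum_ia_i\big(y_i(x_i(b))-p_i(b)\big).
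\end{equation}
The allocation $x(b)$ is feasible, and $y$ is distributed as the valuation profile with some entries set to zero. Also $y_i\le a_i$. So $\E\sum_iy_i(x_i(b))\le\min\{\OPT,\delta n\}=\delta L$, and \eqref{eq:dev} is at most $L$.

Next, $(x_i(b),p_i(b))\in M(b)$ and $1-(1-\lambda)^2\le2\lambda$, so
\[
a_i\big(y_i(x_i(b))-p_i(b)\big)\le\phi((1-\lambda)^2y_i,M(b))+2\lambda\,y_i(x_i(b)).
\]
Inequality \eqref{eq:up}, applied to the valuations $(1-\lambda)y_i$, gives
\begin{equation}\label{eq:shrunk}
\frac1\delta\,\E\sum_i\phi((1-\lambda)^2y_i,M(b))\le A_\lambda+\frac{C_0w}{\lambda\delta}.
\end{equation}
Substituting the last two displays into \eqref{eq:dev} proves (ii).
\end{proof}

The benchmark cancels when we subtract the two bounds, which gives the main theorem.

\begin{theorem}\label{thm:regret}
Consider any mechanism in a market of width $w$ with independent bidders. If truthful bidding is $s$-covered and $\sigma$ is $\delta$-covered, then
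\[
\Gain(\sigma)\le\Env+C\sqrt{\frac{w\cdot\min\{n,\OPT/\delta\}}{\min\{s,\delta\}}}.
\]
In particular, the right side bounds $\Reg$ if some profile of best responses is $\delta$-covered.
\end{theorem}

\begin{proof}
Let $\rho=\min\{s,\delta\}$. Lemma~\ref{lem:sides} gives $\Gain(\sigma)\le\Env+2\lambda L+2C_0w/(\lambda\rho)$. If $L\ge w/\rho$, take $\lambda=\sqrt{w/(\rho L)}$. Otherwise $L\le\sqrt{wL/\rho}$. In that case we use that the deviation utilities sum to at most $L$ and that, since $\phi\ge0$, the truthful utilities sum to at least $-\Env$.
\end{proof}

For example, the theorem applies with $w=1$ to the greedy Ad Types mechanisms that \cite{CLSS} study experimentally. Since feasibility is arbitrary, it also allows the gap rules between ads of \cite{CMSW}.

\subsection{Ex Post Regret for Price-Monotone Mechanisms}

The formal results of \cite{CLSS} concern \emph{ex post} regret, in which the deviation may depend on the other bids. Its expected total is
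\[
\Reg^{\mathrm{post}}=\sum_i\E\sup_{b_i'}\big[u_i(b_i',b_{-i})-u_i(v_i,b_{-i})\big].
\]
Section~\ref{s:lower} shows that Theorem~\ref{thm:regret} does not extend to this quantity for all mechanisms. We can bound it under a monotonicity condition.

Call a deterministic mechanism for a slot market \emph{price-monotone} if it always fills every slot, and if no slot's price rises when one bidder changes her bid to $0$. With at least as many bidders as slots, all regular mechanisms of \cite{CLSS} have this property, because their slot prices are nonnegative combinations of the sorted bids. This includes the generalized first-price auction, in which regret can exceed envy.

\begin{theorem}\label{thm:post}
Consider a price-monotone mechanism in a slot market of width $w$ with independent bidders. If truthful bidding is $s$-covered and each bidder bids $0$ with probability at least $\delta>0$, then
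\[
\Reg^{\mathrm{post}}\le\Env+C\sqrt{wn/\min\{s,\delta\}}.
\]
\end{theorem}

\begin{proof}
Any slot that $i$ wins with $b_i'$ appears in $M(0,b_{-i})$ at a price that is no higher. Hence $u_i(b_i',b_{-i})\le\phi(v_i,M(0,b_{-i}))$. The constant strategy $0$ is $\delta$-covered, and $\phi(y_i,M)\le\phi((1-\lambda)^2y_i,M)+2\lambda a_i$. By \eqref{eq:couple} and \eqref{eq:shrunk},
\[
\sum_i\E\phi(v_i,M(0,b_{-i}))=\frac1\delta\E\sum_i\phi(y_i,M(b))\le A_\lambda+2\lambda n+\frac{C_0w}{\lambda\delta}.
\]
The left side is also at most $n$. Now repeat the proof of Theorem~\ref{thm:regret} with $L=n$.
\end{proof}

\section{Bounding Social Welfare Loss with \Env}\label{s:swl}

Following \cite{CLSS}, we assume that bidders do at least as well as they would by bidding truthfully. We need this only in expectation and in total:
\begin{equation}\label{eq:rational}
\sum_i\E u_i(b)\ge\sum_i\E u_i(v_i,b_{-i}).
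\end{equation}
The condition holds in every Bayes--Nash equilibrium, and whenever each bid is either truthful or a best response.

\begin{theorem}\label{thm:swl}
Consider any mechanism that always fills every slot, in a slot market of width $w$ with independent bidders. If truthful bidding is $s$-covered and \eqref{eq:rational} holds, then
\[
\SWL\le\Env+C\sqrt{w\cdot\OPT/s}.
\]
\end{theorem}

\begin{proof}
Fix an outcome of the auction, and let $\Rev(b)=\sum_ip_i(b)$. Every slot appears in $M(b)$, and the slot prices sum to at most $\Rev(b)$. Draw a fresh valuation profile and let each bidder take from $M(b)$ her slot in an optimal allocation for that profile. No slot is taken twice, so
\[
\Phi_\lambda(M(b))\ge(1-\lambda)\OPT-\Rev(b).
\]
By \eqref{eq:rational} and Lemma~\ref{lem:sides}(i),
\[
\SW=\sum_i\E u_i(b)+\E\Rev(b)\ge(1-\lambda)\OPT-\Env-\frac{C_0w}{\lambda s}.
\]
If $\OPT\ge w/s$, take $\lambda=\sqrt{w/(s\cdot\OPT)}$. Otherwise $\SWL\le\OPT\le\sqrt{w\cdot\OPT/s}$.
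\end{proof}

The same proof handles unfilled slots if they are added to $M(b)$ at price $0$ when envy is computed.

\Env{} is defined through true valuations, which an auctioneer does not observe. Suppose that every bid is a reported valuation, and define the \emph{declared envy} of an auction by
\[
\widehat E(b)=\sum_i\big[\phi(b_i,M(b))-b_i(x_i(b))+p_i(b)\big].
\]
This number is computed from the bids, allocation and payments of a single run. Its mean can be estimated by averaging over logged auctions.

\begin{corollary}\label{cor:declared}
Theorems~\ref{thm:regret}, \ref{thm:post} and~\ref{thm:swl} remain true, under their respective assumptions, with $\Env$ replaced by $\E\widehat E(b)/s$. In particular, under the assumptions of Theorem~\ref{thm:swl} and for $\OPT>0$, a mechanism with no declared envy satisfies $\SW/\OPT\ge1-C\sqrt{w/(s\cdot\OPT)}$.
\end{corollary}

\begin{proof}
Let $e_i(b)\ge0$ be the $i$-th term of $\widehat E(b)$. Then $\Env=\sum_i\E e_i(v_i,b_{-i})$. By \eqref{eq:couple} for truthful bidding, this equals $\frac1s\sum_i\E[a_ie_i(b)]\le\frac1s\E\widehat E(b)$.
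\end{proof}

\section{Lower Bounds}\label{s:lower}

One construction gives lower bounds for both regret and welfare. It uses the following fact. If an integer random variable has variance at most $\beta^2$, then its most likely value has probability
\begin{equation}\label{eq:mode}
\pi\ge\frac{3}{4(4\beta+1)}.
\end{equation}
Indeed, by Chebyshev's inequality, mass at least $3/4$ lies on the at most $4\beta+1$ integers within $2\beta$ of the mean.

\begin{theorem}\label{thm:lower}
Let $w\ge1$, let $N\ge2$ be even, let $n=wN$, and let $s\in[0,1]$ and $\rho=\min\{s,1-s\}$. There is a slot market of width $w$ with $n/2\le\OPT\le n$, and a mechanism that fills every slot and has no declared envy at any bid profile, with the following property. For some independent bids in which each bidder is truthful with probability $s$ and otherwise best-responds:
\begin{itemize}
\item[(i)] if $\rho\ge1/N$, then $\Reg\ge\frac1{54}\sqrt{wn/\rho}$ and $\SWL\ge\frac{1-s}{108}\sqrt{wn/\rho}$;
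\item[(ii)] if $s\in\{0,1\}$, then $\Reg\ge n/8$ and $\SWL\ge(1-s)n/16$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k$ be a most likely value of the binomial distribution with parameters $N-1$ and $s$. Let $\pi$ be its probability, and put $\gamma=\pi/4$.

The market consists of $w$ copies of a position auction, and bidders value only the slots of their own copy. A copy has $N/2$ top slots of quality $1$ and $N/2$ bottom slots of quality $1/2$. Its first $N/2$ bidders are \emph{low}, with value $1-\gamma$ per unit of quality. The other $N/2$ are \emph{high}, with value $1$. Bids per unit of quality lie in $[1/2,1]$. The \emph{prescribed bid} is $1$ for a low bidder and $1-\gamma$ for a high bidder.

In each copy the mechanism ranks bidders by bid and breaks ties in favor of smaller indices. The first $N/2$ receive top slots and pay $\tau/2$, where $\tau$ is the next bid in the ranking. The rest receive bottom slots. In addition, everyone in the copy pays a surcharge of $1/4$ if more than $k$ of its bidders depart from their prescribed bids.

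A bidder weakly prefers a top slot if her reported value is at least $\tau$, and a bottom slot if it is at most $\tau$. A bottom slot gives reported utility at least $1/4-1/4=0$. So declared envy is always zero, and hence $\Env=0$.

Let each bidder be truthful with probability $s$ and make her prescribed bid otherwise. Fix a bidder of value $v$, and let her make any bid. Before the surcharge, her utility is $v/2$ in a bottom slot and $v/2+(v-\tau)/2$ in a top slot. In the latter case $\tau$ is another bidder's bid, so both $v$ and $\tau$ lie in $\{1-\gamma,1\}$. Her utility before the surcharge therefore stays in an interval of length $\gamma/2=\pi/8$. Any departure from her prescribed bid raises her expected surcharge by $\pi/4$. So the prescribed bid is a best response, and it beats the truthful bid by at least $\pi/8$. This gives $\Reg\ge n\pi/8$.

Every low bidder who makes her prescribed bid wins a top slot. Each such bidder displaces a high bidder and costs $\gamma/2$ in welfare. Hence $\SWL\ge(1-s)n\pi/16$.

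In case (i), \eqref{eq:mode} with $\beta=\sqrt{N\rho}\ge1$ gives $\pi\ge3/(20\sqrt{N\rho})$, and $n/\sqrt N=\sqrt{wn}$. In case (ii), $\pi=1$.
\end{proof}

Thus Theorem~\ref{thm:regret} is tight up to a constant for $\delta=1-s$, and Theorem~\ref{thm:swl} is tight for $s\le1/2$, including the dependence on $w$ and $s$. Part (ii) shows that none of their coverage assumptions can be dropped.

A variant separates the two notions of regret. Take $s=1/2$ and impose the surcharge when the number of departures is odd. A bidder's expected surcharge is now independent of her bid, and the rest of the mechanism is truthful. So truthful bidding is a $1/2$-covered best response. Yet with probability $1/2$ a truthful bidder pays a surcharge that her prescribed bid would avoid, for a gain of at least $1/4-\gamma/2\ge1/8$. Hence $\Reg^{\mathrm{post}}\ge n/16$ while $\Env=0$.

\section{General Valuation Environments}\label{s:general}

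We now drop the order on the slots. An \emph{environment} consists of a set $\mathcal X$ of kinds of slots and a set $\mathcal V$ of functions $\mathcal X\to[0,1]$, both nonempty and possibly infinite. A slot market in this environment has finitely many slots, each a copy of an element of $\mathcal X$, and valuations from $\mathcal V$.

Let $\Gap(n)$ be the supremum of $\Reg-\Env$ over all such markets with $n$ independent bidders, all mechanisms, and all bid distributions under which truthful bidding and some profile of best responses are both $1/2$-covered. This quantity is governed by a property of envy alone.

\begin{definition}
Valuations $z_1,\dots,z_k\in\mathcal V$ and offers $(x_1,t_1),\dots,(x_k,t_k)$ form a \emph{$\gamma$-strict outcome} of size $k$ if, for all $i$ and all $j\ne i$,
\[
z_i(x_i)-t_i\ge\gamma\qquad\text{and}\qquad z_i(x_i)-t_i\ge z_i(x_j)-t_j+\gamma.
\]
Let $\kappa(\gamma)$ be the supremum of their sizes, and let
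$\Psi(n)=\sup_{0<\gamma\le1}\gamma\sqrt{n\cdot\min\{n,\kappa(\gamma)\}}$.
\end{definition}

Say that $z_1,\dots,z_k$ are \emph{$\gamma$-shattered} if there are numbers $r_i$ such that every $S\subseteq\{1,\dots,k\}$ has a menu $M_S$ with $\phi(z_i,M_S)\ge r_i+\gamma$ for $i\in S$ and $\phi(z_i,M_S)\le r_i$ for $i\notin S$.

\begin{claim}\label{cl:shatter}
If $z_1,\dots,z_k\in\mathcal V$ are $\gamma$-shattered, then $k\le\kappa(\gamma)$.
\end{claim}

\begin{proof}
Taking $S$ empty shows that $r_i\ge0$. Let $(x_i,t_i)$ be a favorite of $z_i$ in $M_{\{i\}}$. Then $z_i(x_i)-t_i\ge r_i+\gamma$, while $z_i(x_j)-t_j\le\phi(z_i,M_{\{j\}})\le r_i$ for $j\ne i$. These offers form a $\gamma$-strict outcome.
\end{proof}

The claim gives the upper bound in the next theorem. For the lower bound, a mechanism hides a surcharge inside the margin of a strict outcome. The remaining proofs of this section are in Appendix~\ref{a:general}.

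\begin{theorem}\label{thm:general}
In every environment,
\[
\tfrac16\Psi(n)\le\Gap(n)\le C\big(1+\Psi(n)\log^{3/2}(2n)\big).
\]
Moreover, $\Gap(n)=o(n)$ if and only if $\kappa(\gamma)$ is finite for every $\gamma>0$.
\end{theorem}

If there are infinitely many kinds of slots and valuations are unrestricted, then $\kappa(1)=\infty$ and the gap is linear. An intermediate case arises when values are inner products of feature vectors.

\begin{corollary}\label{cor:inner}
Fix $d$. Let $\mathcal X$ be the nonnegative part of the unit ball of $\mathbb R^d$, and let $\mathcal V$ consist of the functions $x\mapsto\langle\xi,x\rangle$ with $\xi\in\mathcal X$. Up to a factor $O_d(\log^{3/2}(2n))$, $\Gap(n)$ is $\sqrt n$ for $d\le4$ and $n^{1-2/d}$ for $d>4$.
\end{corollary}

\section{Conclusions}

For independent bidders and ordered slots, envy bounds regret in any mechanism up to $O(\sqrt{\OPT})$, provided that truthful bids and best responses have constant coverage. It bounds the welfare loss in the same way when slots are filled and bidders do no worse than by telling the truth.

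These guarantees concern expected totals, and they are informative only when the optimal welfare is large compared with the largest value. Coverage is an assumption on behavior that cannot be checked from bids alone. It fails, for example, if everyone shades so much that the highest values are never bid. Theorem~\ref{thm:lower} shows that it cannot simply be removed, and it would be useful to find observable conditions on the mechanism that can replace it. We also leave open whether the logarithmic factor in Theorem~\ref{thm:general} can be reduced.

\appendix

\section{Proofs for Section~\ref{s:menus}}\label{a:menus}

\subsection{Proof of Claim~\ref{cl:chain}}

\begin{proof}
Write $Y(f)=\sum_{i\le n}\varepsilon_i(f_i-f_{n+i})$. Hoeffding's inequality gives $\Pr[|Y(f)|>t]\le2\exp(-t^2/(4\|f\|_2^2))$. By a union bound and integration, the maximum of $|Y|$ over $J$ vectors of norm at most $\beta$ has $L^4$ norm $O(\beta\sqrt{\log(2J)})$.

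For $f\in\mathcal F_W$ let $f^0=0$. For $r\ge1$ let $f^r$ be a nearest center in the cover of Claim~\ref{cl:cover} with $K=2^r$. Then $\|f-f^r\|_2\le3\sqrt W2^{-r}$ for all $r\ge0$, so $Y(f)=\sum_{r\ge1}Y(f^r-f^{r-1})$. The $r$-th difference has norm at most $9\sqrt W2^{-r}$, and it takes at most $\exp(O(wr2^r))$ values as $f$ varies. By the triangle inequality in $L^4$,
\[
\Big\|\sup_{f\in\mathcal F_W}|Y(f)|\Big\|_{L^4}=O\Big(\sqrt{wW}\sum_{r\ge1}\sqrt r\,2^{-r/2}\Big)=O(\sqrt{wW}).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{s:general}}\label{a:general}

\subsection{Proof of Theorem~\ref{thm:general}}

We use two known results. Let $\mathcal F\subseteq[0,1]^n$ contain $0$, and let $\mathcal N(t)$ be its covering number at radius $t$ in the norm $\|\cdot\|_2/\sqrt n$. Dudley's entropy bound (see \cite{W}) states that, for $0<\alpha\le1$,
\[
\E\sup_{f\in\mathcal F}\Big|\sum_i\varepsilon_if_i\Big|\le C\Big(\alpha n+\sqrt n\int_\alpha^1\sqrt{\log\mathcal N(t)}\,dt\Big).
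\]
Mendelson and Vershynin \cite[Theorem~1]{MV} prove that $\log\mathcal N(t)\le C\,\mathrm{fat}(ct)\log(2/t)$ for $0<t<1$. Here $\mathrm{fat}(\gamma)$ is the largest number of coordinates that $\mathcal F$ shatters with gap $\gamma$, and we may take $c\le1$.

\begin{proof}
\emph{Upper bound.} Let $y_1,\dots,y_n$ be independent random elements of $\mathcal V\cup\{0\}$. By symmetrization,
\[
\E\sup_M\Big|\sum_i\big(\phi(y_i,M)-\E\phi(y_i,M)\big)\Big|\le2\,\E\sup_M\Big|\sum_i\varepsilon_i\phi(y_i,M)\Big|.
\]
Condition on $y$, and let $\mathcal F$ be the set of vectors $(\phi(y_i,M))_i$. A coordinate with $y_i=0$ cannot be shattered, so Claim~\ref{cl:shatter} gives $\mathrm{fat}(\gamma)\le\min\{n,\kappa(\gamma)\}$. By the two results above, the last display is at most
\[
R_\alpha=C\Big(\alpha n+\int_\alpha^1\sqrt{n\min\{n,\kappa(ct)\}\log(2/t)}\,dt\Big),
\]
after enlarging $C$.

Let $A_0$ be the benchmark of Section~\ref{s:regret} with $\lambda=0$. For either covered profile, the variables of Claim~\ref{cl:couple} with $\rho=1/2$ therefore satisfy
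\[
\Big|2\,\E\sum_i\phi(y_i,M(b))-A_0\Big|\le2R_\alpha.
\]
For the best responses, $2\E\sum_i\phi(y_i,M(b))$ is at least the total deviation utility \eqref{eq:dev}. For truthful bidding, it equals the total truthful utility plus $\Env$. Hence $\Gap(n)\le4R_\alpha$.

The integrand in $R_\alpha$ is at most $\Psi(n)\sqrt{\log(2/t)}/(ct)$. Taking $\alpha=1/n$ proves the upper bound. If $\kappa$ is finite everywhere, then for fixed $\alpha$ the integral is $O(\sqrt n)$, since $\kappa$ is nonincreasing. As $\alpha$ is arbitrary, $\Gap(n)=o(n)$.

\emph{Lower bound.} The mechanism that allocates nothing and charges nothing shows that $\Gap(n)\ge0$. Fix $\gamma$ with $k=\min\{n,\kappa(\gamma)\}\ge1$. Deleting members of a strict outcome leaves it strict, so there is a $\gamma$-strict outcome $(z_\ell,x_\ell,t_\ell)_{\ell\le k}$.

Split the bidders into $k$ groups of sizes $N_\ell\ge\lfloor n/k\rfloor\ge n/(2k)$. Members of group $\ell$ have valuation $z_\ell$. Each of them is truthful with probability $1/2$ and otherwise sends a fixed different message. The mechanism always gives each of them a copy of $x_\ell$. Let $m_\ell$ be a most likely value of the binomial distribution with parameters $N_\ell-1$ and $1/2$. The price for group $\ell$ is $t_\ell+\gamma$ if more than $m_\ell$ of its members bid $z_\ell$, and $t_\ell$ otherwise.

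The surcharge is at most the margin, so $\Env=0$. Any untruthful message is a best response. By \eqref{eq:mode} with $\beta=\sqrt{N_\ell}/2$, it gains at least $\gamma/(4\sqrt{N_\ell})$. Therefore
\[
\Reg\ge\frac\gamma4\sum_\ell\sqrt{N_\ell}\ge\frac{\gamma\sqrt{kn}}6.
\]
Taking the supremum over $\gamma$ gives $\Gap(n)\ge\Psi(n)/6$. If $\kappa(\gamma)=\infty$ for some $\gamma$, this is at least $\gamma n/6$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inner}}

\begin{proof}
Consider a $\gamma$-strict outcome with valuation vectors $\xi_i$. Adding the constraints of $i$ and $j$ gives $\langle\xi_i-\xi_j,x_i-x_j\rangle\ge2\gamma$, and hence $\|(\xi_i+x_i)-(\xi_j+x_j)\|_2^2\ge8\gamma$. The points $\xi_i+x_i$ lie in a ball of radius $2$, so comparing volumes gives $\kappa(\gamma)=O_d(\gamma^{-d/2})$ for $\gamma\le1$.

Conversely, let $\gamma\le1/8$. Choose $\Omega_d(\gamma^{-d/2})$ points $x_i\in\mathcal X$ of norm at least $1/2$ at pairwise distance at least $\sqrt{2\gamma}$. Put $\xi_i=x_i$ and $t_i=\|x_i\|_2^2/2$. The utility of $i$ for offer $j$ is $(\|x_i\|_2^2-\|x_i-x_j\|_2^2)/2$, so this outcome is $\gamma$-strict.

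It follows that $\Psi(n)=\Theta_d\big(\sup_{0<\gamma\le1}\min\{\gamma n,\gamma^{1-d/4}\sqrt n\}\big)$. The supremum is $\sqrt n$ for $d\le4$ and $n^{1-2/d}$ for $d>4$. Theorem~\ref{thm:general} completes the proof.
\end{proof}

\end{document}
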